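\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\yref}{y_{\mathit{ref}}}
\newcommand{\wess}{\omega_{\mathrm{ess}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pmat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\title[Robust Regulation from Static Approximations]
{Finite-Dimensional Robust Regulators for Boundary Control Systems
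from Approximations of Static Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We design reduced order controllers for robust output regulation from
approximate solutions of finitely many static boundary value problems.
The plant is a linear boundary control system with finitely many inputs and
outputs. Its semigroup need not be analytic and its observation may be
unbounded. The numerical scheme only has to give convergent outputs for the
static problems at one real point, and its matrices need not be stabilizable or
detectable. The design succeeds whenever the required decay rate can be achieved
by some strictly proper finite-dimensional controller, of relative degree at
least two if the observation is unbounded. For this, the number of static
problems and the reduced order are taken sufficiently large, and the scheme is
then refined. We give an explicit sufficient inequality for these three
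parameters and a bound on the order that is independent of the scheme. We also
show that under our assumption on the scheme no design based on refinement alone
can always succeed.
\end{abstract}

\maketitle

\section{Introduction}

The plants studied in this paper are boundary control systems
\begin{equation}\label{eq-plant}
\begin{aligned}
\dot w(t)&=\cA w(t)+d_1(t),\qquad w(0)=w_0,\\
\cB w(t)&=u(t)+d_2(t),\\
y(t)&=\cC w(t)
\end{aligned}
\end{equation}
on a Hilbert space $X_0$, with finitely many inputs and outputs. We look for a
finite-dimensional controller which is driven by the error $e=y-\yref$ and makes
it decay at a prescribed exponential rate, in spite of the disturbances $d_1$
and $d_2$. The error should still decay exponentially after any perturbation of
the plant that preserves closed-loop stability. The controller has to be
computed from a numerical approximation of \eqref{eq-plant}.

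For stable plants, low-gain controllers are available \cite{HamPoh00,RebWei03}.
For possibly unstable parabolic plants, Paunonen and Phan \cite{PauPhan20}
combined an internal model with Galerkin approximation, Riccati equations and
balanced truncation. Our starting point is their extension of this design to
boundary control \cite[Theorem~3.1]{PhanPau19}. That theorem requires a bounded
and coercive sesquilinear form, Galerkin spaces that approximate the form
domain, and a bounded output operator. It asserts success for a sufficiently
large Galerkin order $N$ and reduced order $r$. Unbounded outputs and bounds for
$r$ are left open in \cite[Section~6]{PhanPau19}. Natarajan and Paunonen
\cite{NatPau27} recently treated the stabilization problem with unbounded input
and output operators by adding filters, again for coercive forms. See
\cite{LiFriWei26} for another recent regulator for parabolic systems.

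Outside the parabolic class, the \emph{existence} of finite-dimensional
stabilizing controllers is classical for systems with bounded input and output
operators \cite{JacNet88,CurZwa95}. The general theorems on \emph{computing}
them from approximations \cite{Ito90,Mor94,Cur03} rest on uniform
stabilizability and detectability of the approximating systems, and the Riccati
based ones also on convergence of the adjoint semigroups. Such uniformity can
fail for standard finite elements, already for a string with boundary damping
\cite{BanItoWan91}.

We remove all of these requirements. Our design uses only the outputs of $n$
successive static problems at one real point $\eta$, and we assume only that the
computed outputs converge as $N\to\infty$. Compared with
\cite[Theorem~3.1]{PhanPau19} and \cite{NatPau27}, Theorem~\ref{the-main} gives
the following.
\begin{itemize}
\item The semigroup is an arbitrary strongly continuous one, $\cC$ may be
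unbounded, and the plant need not be well-posed. The remaining assumptions on
the plant are necessary for solvability by strictly proper finite-dimensional
controllers (of relative degree at least two if $\cC$ is unbounded).
\item The scheme need not be of Galerkin type, and it may have spurious unstable
modes for every $N$.
\item An explicit inequality in $n$, $r$ and the numerical error guarantees
success. It holds for all $n\ge n_0$, $r\ge r_0$ and $N\ge N_0(n)$, where $n_0$
and $r_0$ do not depend on the scheme. The constants in the inequality are those
of the exact plant.
\item The robustness margin achieved for the plant extended by the internal
model and a filter can be made arbitrarily close to the optimal one.
\end{itemize}
The price is the additional parameter $n$. Theorem~\ref{the-two} shows that some
such parameter is unavoidable under our assumption on the scheme.

The main step is to recover the normalized coprime factors of an unstable
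infinite-dimensional system from one finite Toeplitz matrix. The computation
itself is familiar. It is a finite horizon linear-quadratic problem posed in
terms of Markov parameters \cite{ShiSke00}, and it is related to Bauer's method
of spectral factorization \cite{YouKaz78} and to the projected control problems
of Massoudi, Opmeer and Reis \cite{MasOpmRei16}. Our contribution is the error
estimate in Lemma~\ref{lem-factor}, which allows inexact data and holds in the
norms needed for stabilization and model reduction. Truncating the factors and
applying the controller of Glover and McFarlane \cite{GloMcF89} follows the
strategy of Curtain \cite{Cur03}. The use of filters and the change of variables
in Lemma~\ref{lem-gen} follow \cite{PhanPau19,NatPau27}. The solvability
conditions and the internal model are of the classical type \cite{FraWon75}.

The signals $\yref$, $d_1$ and $d_2$ have the form
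\begin{equation}\label{eq-sig}
a_0(t)+\sum_{k=1}^q\bigl(a_k(t)\cos(\omega_kt)+b_k(t)\sin(\omega_kt)\bigr),
\end{equation}
where $0<\omega_1<\dots<\omega_q$ are known and $a_k,b_k$ are unknown vector
polynomials of degree less than a known number $\nu_k$. These are the solutions
of $\varphi(d/dt)f=0$, where
\[
\varphi(s)=s^{\nu_0}\prod_{k=1}^q(s^2+\omega_k^2)^{\nu_k},
\qquad \ell:=\deg\varphi\ge1 .
\]

Section~\ref{sec-setting} introduces the assumptions, the control problem and
the extended system. Section~\ref{sec-con} contains the controller and the main
theorem. Section~\ref{sec-pde} applies it to parabolic, wave and transport
equations, and Section~\ref{sec-two} proves that refinement alone is not enough.

\subsection*{Notation}
Hilbert spaces are real and separable, and are complexified when complex numbers
occur. A complex plant is covered by separating real and imaginary parts. The
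domain and the resolvent set of $A$ are $D(A)$ and $\rho(A)$. The space of
$H$-valued signals \eqref{eq-sig} is $\cP(H)$.

We write $\wess(A)$ for the essential growth bound of the semigroup generated by
$A$, and use two facts from \cite[Sections IV.2 and V.3]{EngNag00}. First,
$\wess$ is unchanged by compact perturbations of $A$. Second, if
$\wess(A)<-\alpha$, then the spectrum of $A$ in $\re s\ge-\alpha$ consists of
finitely many eigenvalues of finite algebraic multiplicity, and the growth bound
on the complementary spectral subspace is less than $-\alpha$.

\section{Boundary control systems and the regulation problem}
\label{sec-setting}

\subsection{Boundary control system}
Let $U=\R^m$ and $Y=\R^p$. The linear operators $\cA$, $\cB$ and $\cC$ map
$D(\cA)\subset X_0$ into $X_0$, $U$ and $Y$, respectively.

\begin{definition}
We call \eqref{eq-plant} a \emph{boundary control system} if the restriction
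$A_0$ of $\cA$ to $\ker\cB$ generates a strongly continuous semigroup on $X_0$,
$\cB$ is surjective, and $\cC|_{D(A_0)}$ is bounded in the graph norm of $A_0$.
\end{definition}

We fix a linear right inverse $E:U\to D(\cA)$ of $\cB$. The decomposition
$w=(w-E\cB w)+E\cB w$ shows that $\cC$ is bounded in the norm
$\|w\|_W=\|w\|+\|\cA w\|+\|\cB w\|$. We say that $\cC$ is \emph{bounded} if it
is bounded in the norm of $X_0$. Throughout the paper we fix
\[
\alpha\ge0,\qquad \eta\in\rho(A_0)\cap(0,\infty),\qquad \mu=\eta+2\alpha .
\]
The number $\alpha$ is the required decay rate.

\subsubsection*{Assumptions on the system}
The following conditions will turn out to be necessary and sufficient.
\begin{itemize}
\item Assumption {\sf I1}: $\wess(A_0)<-\alpha$.
\item Assumption {\sf I2}: If $\re s\ge-\alpha$, then $s-\cA:D(\cA)\to X_0$ is
surjective, and $\cA w=sw$, $\cB w=0$, $\cC w=0$ imply $w=0$.
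\item Assumption {\sf I3}: If $\varphi(s)=0$, then $w\mapsto((s-\cA)w,\cC w)$
maps $D(\cA)$ onto $X_0\times Y$.
\end{itemize}

\subsection{The Robust Output Regulation Problem}
A controller is a system
\begin{equation}\label{eq-gencon}
\dot z(t)=\cG_1z(t)+\cG_2e(t),\quad z(0)=z_0,\qquad u(t)=Kz(t)
\end{equation}
on a real finite-dimensional space $Z$. We call it \emph{admissible} if
$K\cG_2\cC$ is bounded in the norm of $X_0$. If $\cC$ is bounded, as in
\cite{PhanPau19}, every controller is admissible. A controller with $K\cG_2=0$,
that is, of relative degree at least two, is admissible for every plant. The
closed-loop operator on $X_e=X_0\times Z$ is
\[
A_e\pmat{w\\z}=\pmat{\cA w\\ \cG_1z+\cG_2\cC w},\qquad
D(A_e)=\{(w,z)\in D(\cA)\times Z\mid \cB w=Kz\}.
\]

\begin{lem}\label{lem-gen}
For an admissible controller, $A_e$ generates a strongly continuous semigroup
$T_e(t)$, and $\wess(A_e)=\wess(A_0)$.
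\end{lem}

\begin{proof}
In the variables $v=w-EKz$ and $z$ the domain is $D(A_0)\times Z$, and the
equations become
\[
\dot z=(\cG_1+\cG_2\cC EK)z+\cG_2\cC v,\qquad
\dot v=A_0v+\cA EKz-EK\dot z .
\]
By admissibility, $\dot v-A_0v$ is a bounded finite rank function of $(v,z)$.
Put $S=\cG_2\cC(\eta-A_0)^{-1}$, which is bounded, and $\tilde z=z+Sv$. Since
$SA_0v=\eta Sv-\cG_2\cC v$, the unbounded term cancels in the equation for
$\tilde z$. Thus $A_e$ is similar to a bounded finite rank perturbation of
$\operatorname{diag}(A_0,0)$.
\end{proof}

An admissible controller \emph{solves the Robust Output Regulation Problem with
rate $\alpha$} if the following hold.

(a) The growth bound of $T_e(t)$ is less than $-\alpha$.

(b) There are $M>0$ and $\beta>\alpha$ such that
\begin{equation}\label{eq-err}
\|e(t)\|\le Me^{-\beta t}\bigl(\|w_0\|_W+\|z_0\|+\|\Lambda\|\bigr),\qquad t\ge0,
\end{equation}
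for all $(\yref,d_1,d_2)\in\cP(Y\times X_0\times U)$, with coefficient vector
$\Lambda$, and all $(w_0,z_0)\in D(\cA)\times Z$ with $\cB w_0=Kz_0+d_2(0)$.
If $\cC$ is bounded, then \eqref{eq-err} holds for all $(w_0,z_0)\in X_e$, with
$\|w_0\|$ in place of $\|w_0\|_W$.

(c) Suppose that the plant is replaced by any boundary control system for which
the controller is admissible and the closed loop is exponentially stable. Then
(b) remains true with some $M,\beta>0$.

\subsection{Construction of the extended system}
The internal model is the equation $\varphi(d/dt)\psi=e$. With the state
$z_1=(\psi,\dot\psi,\dots,\psi^{(\ell-1)})\in Z_0=Y^\ell$ it takes the form
$\dot z_1=G_1z_1+G_2e$. The pair $(G_1,G_2)$ is controllable, $G_2$ is
injective, and the eigenvalues of $G_1$ are the roots of $\varphi$. The input is
generated by the filter $(d/dt+\mu)^2u=\kappa$. On
$X=X_0\times U\times U\times Z_0$ we therefore define
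\begin{equation}\label{eq-ext}
A\pmat{w\\u\\u_1\\z_1}=\pmat{\cA w\\-\mu u+u_1\\-\mu u_1\\G_1z_1+G_2\cC w},
\qquad B=\pmat{0\\0\\I\\0},\qquad C=\pmat{0&0&0&I},
\end{equation}
where $D(A)$ is given by $w\in D(\cA)$ and $\cB w=u$. This $A$ is the
closed-loop operator for a controller with $K\cG_2=0$. By Lemma~\ref{lem-gen} it
is a generator, and $\wess(A)=\wess(A_0)$. The operators $B$ and $C$ are
bounded, the range of $B$ lies in $D(A)$, and $\eta\in\rho(A)$.

\subsection{Approximation of the static problems}\label{sec-static}
For $u\in U$ consider the static problems
\begin{equation}\label{eq-static}
\begin{aligned}
(\eta-\cA)v_0&=0,& \cB v_0&=u,\\
(\eta-\cA)v_j&=v_{j-1},& \cB v_j&=0,\qquad j\ge1,
\end{aligned}
\end{equation}
and define $h_j\in\R^{p\times m}$ by $h_ju=\cC v_j$. A numerical scheme with
refinement index $N$ provides approximations $h_j^N\in\R^{p\times m}$. This is
our only assumption on it.
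\begin{itemize}
\item Assumption {\sf A}: For each fixed $j$ we have $h_j^N\to h_j$ as
$N\to\infty$.
\end{itemize}

For $s$ near $\eta$ the sum $w=\sum_j(\eta-s)^jv_j$ satisfies $\cA w=sw$ and
$\cB w=u$. Hence the transfer functions $P$ of \eqref{eq-plant} and
$Q(s)=C(s-A)^{-1}B$ of \eqref{eq-ext} are given near $\eta$ by
\begin{equation}\label{eq-Q}
P(s)=\sum_{j\ge0}(\eta-s)^jh_j,\qquad
Q(s)=(s+\mu)^{-2}(s-G_1)^{-1}G_2P(s).
\end{equation}
In particular, {\sf A} holds for any sequence of real models whose transfer
functions converge to $P$ uniformly in some complex neighbourhood of $\eta$.

\section{Reduced order finite-dimensional controllers}\label{sec-con}

\subsection{The controller}
The variable
\[
\zeta=\frac{\eta-s}{\mu+s}
\]
maps the half-plane $\re s>-\alpha$ onto the unit disc, and $s=\eta$ to
$\zeta=0$. We regard functions of $s$ also as functions of $\zeta$, and write
$\Phi=\sum_j\Phi_j\zeta^j$ for the Taylor series of such a function. The spaces
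$H^2$ and $H^\infty$ are the Hardy spaces of the disc. Thus
$\|\Phi\|_\infty=\sup_{\re s>-\alpha}\|\Phi(s)\|$, and stability of transfer
functions always refers to this half-plane. The \emph{Hankel singular values} of
$\Phi$ are the singular values of $H(\Phi)=(\Phi_{i+j+1})_{i,j\ge0}$. This
operator is unitarily equivalent to the continuous-time Hankel operator of
$\Phi(s-\alpha)$.

If the feedback $\kappa=K_cz_1$ stabilizes a transfer function $Q$, we put
\begin{equation}\label{eq-margin}
b(Q,K_c)=\left\|\pmat{Q\\I}(I-K_cQ)^{-1}\pmat{-K_c&I}\right\|_\infty^{-1}.
\end{equation}
This is the robustness margin of the loop in the gap metric \cite{GeoSmi90}.
We use two finite-dimensional results, both applied after a shift by $\alpha$.

\smallskip
\noindent(F1) \emph{Balanced truncation} \cite[Chapter~7]{ZhoDoyGlo96}. Let
$\Phi\in H^\infty$ be real rational, with Hankel singular values
$s_1\ge s_2\ge\cdots$. Keeping the states with $s_j>s_{r+1}$ in a minimal
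balanced realization gives a real rational $\Phi^r\in H^\infty$ of McMillan
degree at most $r$, with $\|\Phi-\Phi^r\|_\infty\le2\sum_{j>r}s_j$.

\smallskip
\noindent(F2) \emph{Robust stabilization} \cite{GloMcF89,GeoSmi90}. Let $Q^r$ be
proper and real rational, and let the column $\Theta^r$ consist of the numerator
and the denominator of a right coprime factorization of $Q^r$. Then
\[
b^r:=\sup\{\|\Theta^rV\|_\infty^{-1}\mid V\in H^\infty,\ V\Theta^r=I\}
=\bigl(1+\lambda_{\max}(\Pi^r\Sigma^r)\bigr)^{-1/2},
\]
where $\Pi^r$ and $\Sigma^r$ solve the normalized control and filter Riccati
equations of a minimal realization. For $0<b<b^r$, the Glover--McFarlane
formulas give a proper real rational stabilizing controller $K_c$, of degree at
most that of $Q^r$, such that $b(Q^r,K_c)\ge b$.

\smallskip
Our controller has the form
\begin{equation}\label{eq-con}
\begin{aligned}
\dot z_1(t)&=G_1z_1(t)+G_2e(t),\\
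\dot z_2(t)&=A_cz_2(t)+B_cz_1(t),\\
(d/dt+\mu)^2u(t)&=C_cz_2(t)+D_cz_1(t).
\end{aligned}
\end{equation}
Written as \eqref{eq-gencon} with $z=(u,u_1,z_1,z_2)$, it satisfies $K\cG_2=0$.
We fix $\vartheta\in(0,1)$ and integers $n\ge1$, $r\ge0$ and $N$, and compute the
matrices as follows.

\medskip
\noindent\textbf{Step C1. The Static Problems:}\\
Compute $h^N_0,\dots,h^N_{n-1}$. By \eqref{eq-Q}, the coefficient $Q_j$ is a
known linear function of $h_0,\dots,h_j$. Let $\bQ=(Q_{i-j})_{0\le i,j<n}$ be
the block lower triangular Toeplitz matrix of $Q$. Form the matrix $\hat\bQ$ in
the same way, with $h_j^N$ in place of $h_j$.

\medskip
\noindent\textbf{Step C2. The Factorization:}\\
Solve the positive definite linear system
\[
(I+\hat\bQ^\top\hat\bQ)\bM=\pmat{I_m&0&\cdots&0}^\top .
\]
Number the blocks of $\bM$ and $\hat\bQ\bM$ from $0$ to $n-1$. The block $\bM_0$
is positive definite, and we define
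\[
\hat\Theta=\sum_{j=0}^{n-1}\pmat{(\hat\bQ\bM)_j\\ \bM_j}\bM_0^{-1/2}\,\zeta^j .
\]

\medskip
\noindent\textbf{Step C3. The Model Reduction:}\\
Apply (F1) to $\hat\Theta$ to obtain $\Theta^r$. Denote its upper and lower
blocks by $\Theta^r_Z$ and $\Theta^r_U$, and put
$Q^r=\Theta^r_Z(\Theta^r_U)^{-1}$.

\medskip
\noindent\textbf{Step C4. Stabilization:}\\
Apply (F2) to $Q^r$ with $b=\vartheta b^r$. Let $(A_c,B_c,C_c,D_c)$ be a minimal
realization of $K_c$.

\medskip
The order of \eqref{eq-con} is at most $\ell p+2m+r$. We write
$\delta=\|\hat\bQ-\bQ\|$ for the numerical error, and $\hat\sigma_j$ for the
Hankel singular values of $\hat\Theta$.

The theorem refers to constants of the extended system which the algorithm does
not use. Under {\sf I1}--{\sf I3}, Lemma~\ref{lem-theta} provides normalized
right coprime factors $\Theta$ of $Q$. Their Hankel singular values $\sigma_j$
are summable, and
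\begin{equation}\label{eq-const}
\begin{aligned}
b_*&:=\sup\{\|V\|_\infty^{-1}\mid V\in H^\infty,\ V\Theta=I\}\in(0,1],\\
\gamma&:=\Bigl(\sum_{j\ge1}j^2\|\Theta_j\|^2\Bigr)^{1/2}<\infty .
\end{aligned}
\end{equation}
For every stabilizing $K_c$, rational or not, the matrix in \eqref{eq-margin}
has the form $\Theta V$ with $V\Theta=I$. Hence no margin $b(Q,K_c)$ exceeds
$b_*$.

\begin{theorem}\label{the-main}
Let \eqref{eq-plant} be a boundary control system. The Robust Output Regulation
Problem with rate $\alpha$ is solvable by an admissible finite-dimensional
controller if and only if {\sf I1}--{\sf I3} hold. In this case the following
are true.

{\rm(i)} If
\begin{equation}\label{eq-cond}
\eps:=\frac{4\gamma}{b_*\sqrt n}+3\sqrt n\,\delta+2\sum_{j>r}\hat\sigma_j
<\frac{\vartheta b_*}{4},
\end{equation}
then Steps C1--C4 can be carried out, the controller \eqref{eq-con} solves the
problem with rate $\alpha$, and $b(Q,K_c)\ge\vartheta b_*-4\eps$.

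{\rm(ii)} Let $r_0$ be the least nonnegative integer with
$8\sum_{j>r_0}\sigma_j<\vartheta b_*$. There is $n_0$, independent of the
scheme, with the following property. For every scheme satisfying {\sf A} and
every $n\ge n_0$, there is $N_0(n)$ such that \eqref{eq-cond} holds for all
$N\ge N_0(n)$ and $r\ge r_0$. Moreover, $\limsup_{N\to\infty}\eps$ tends to zero
as $n,r\to\infty$.
\end{theorem}

\begin{proof}
We use Lemmas~\ref{lem-theta} and~\ref{lem-factor}, which are proved in the next
two subsections.

\medskip
\textbf{Step 1. ``Necessity''}\\
Suppose that an admissible controller solves the problem. Then {\sf I1} follows
from (a) and Lemma~\ref{lem-gen}. For $\re s\ge-\alpha$ the operator $s-A_e$ is
bijective, so $s-\cA$ is surjective. If $\cA w=sw$, $\cB w=0$ and $\cC w=0$,
then $(w,0)\in\ker(s-A_e)$ and $w=0$. This proves {\sf I2}.

Let $\varphi(s)=0$ and $y_0\in Y$, and put $(w,z)=-(s-A_e)^{-1}(0,\cG_2y_0)$.
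Then $(s-\cA)w=0$, and $e^{st}(w,z)$ is a closed-loop solution for
$\yref(t)=e^{st}y_0$ and zero disturbances. Its error is $e^{st}(\cC w-y_0)$.
Since $\re s=0$, applying (b) to the real and imaginary parts gives $\cC w=y_0$.
Together with the surjectivity of $s-\cA$, this proves {\sf I3}.

From now on we assume {\sf I1}--{\sf I3}. Their sufficiency will follow from (i)
and (ii) with the exact data $h_j^N=h_j$. In Steps 2--4 we assume
\eqref{eq-cond}, so that $\eps<b_*/4\le1/4$.

\medskip
\textbf{Step 2. ``The reduced model''}\\
By \eqref{eq-Hinf} and (F1), there is an orthogonal matrix $O$ such that
$\Theta'=\Theta O^\top$ satisfies $\|\Theta^r-\Theta'\|_\infty\le\eps$. The
lower block of $\Theta'(s)$ tends to $O^\top$ as $s\to+\infty$. Thus
$\Theta^r_U$ is invertible at $s=\infty$, and $Q^r$ is proper and of degree at
most $r$.

Let $V\in H^\infty$ satisfy $V\Theta'=I$ and $\eps\|V\|_\infty<1$. Then
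$V^r=(V\Theta^r)^{-1}V\in H^\infty$ is a left inverse of $\Theta^r$. Hence
$\Theta^r$ is a coprime factorization of $Q^r$, and
\[
\|\Theta^rV^r\|_\infty\le\frac{(1+\eps)\|V\|_\infty}{1-\eps\|V\|_\infty}.
\]
Letting $\|V\|_\infty^{-1}\to b_*$ we obtain
$b^r\ge(b_*-\eps)/(1+\eps)\ge b_*-2\eps$. The number $b=\vartheta b^r\le1$ in
Step C4 therefore satisfies
\begin{equation}\label{eq-b}
b\ge\vartheta b_*-2\eps>2\eps .
\end{equation}

\medskip
\textbf{Step 3. ``Closed-loop stability''}\\
Define the rational function
\[
V_c=(\Theta^r_U-K_c\Theta^r_Z)^{-1}\pmat{-K_c&I}.
\]
Then $V_c\Theta^r=I$, and $\Theta^rV_c$ is the matrix in \eqref{eq-margin} for
the pair $(Q^r,K_c)$. By (F2) this matrix belongs to $H^\infty$ and has norm at
most $1/b$. Hence $V_c=V^r\Theta^rV_c\in H^\infty$. On the unit circle we have
$\|\Theta^ra\|\ge(1-\eps)\|a\|$, because $\Theta'$ is isometric there. It
follows that
\[
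\|V_c\|_\infty^{-1}\ge b(1-\eps)\ge b-\eps>\eps,\qquad
\|V_c\Theta'-I\|_\infty\le\eps\|V_c\|_\infty<1 .
\]
By continuity, $V_c(s)\Theta(s)$ is invertible on the closed half-plane
$\re s\ge-\alpha$. The matrix in \eqref{eq-margin} for the pair $(Q,K_c)$ is
$\Theta'(V_c\Theta')^{-1}V_c$. With \eqref{eq-b} this gives
\[
b(Q,K_c)\ge\|V_c\|_\infty^{-1}-\eps\ge b-2\eps\ge\vartheta b_*-4\eps .
\]

By {\sf I1} and Lemma~\ref{lem-gen}, property (a) holds if $A_e$ has no
eigenvalue with $\re s\ge-\alpha$. For such an $s$, the eigenvalue equation for
$(x,z_2)$, with $x\in D(A)$, is
\[
(s-A)x=B\kappa,\quad z_1=Cx,\quad (s-A_c)z_2=B_cz_1,\quad
\kappa=C_cz_2+D_cz_1 .
\]
Let $F$ and $A_F$ be as in \eqref{eq-theta}, and put $a=\kappa-Fx$. Then
$x=(s-A_F)^{-1}Ba$ and $(z_1,\kappa)=\Theta(s)a$.

We treat the controller in the same way. Choose $F_c$ so that the eigenvalues of
$A_c+B_cF_c$ have real parts less than $-\alpha$, and put
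\[
\Theta_c(\lambda)=\pmat{I\\D_c}
+\pmat{F_c\\C_c+D_cF_c}(\lambda-A_c-B_cF_c)^{-1}B_c .
\]
Then $(z_1,\kappa)=\Theta_c(s)(z_1-F_cz_2)$. The identity
$\pmat{-K_c&I}\Theta_c=0$ of rational functions gives $V_c\Theta_c=0$. Since
$V_c$ and $\Theta_c$ are analytic at $s$, we conclude that
$V_c(s)\Theta(s)a=0$. Hence $a=0$, and so $x$, $z_1$ and $\kappa$ vanish.
Finally $z_2=0$, because $(C_c,A_c)$ is observable. This proves (a).

\medskip
\textbf{Step 4. ``Regulation and robustness''}\\
Consider any boundary control system whose closed loop with \eqref{eq-con} has
growth bound less than $-\beta<0$. The state $x_e=(w-Ed_2,z)$ satisfies
$\dot x_e=A_ex_e+f$, where
\[
f=\bigl(d_1+\cA Ed_2-E\dot d_2,\ \cG_2(\cC Ed_2-\yref)\bigr)\in\cP(X_e).
\]
The roots of $\varphi$ lie in $\rho(A_e)$, and a term $t^je^{st}f_0$ of $f$ has
the particular solution $\partial_s^j\bigl(e^{st}(s-A_e)^{-1}f_0\bigr)$. Summing
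these gives a solution $x_\infty\in\cP(D(A_e))$, and the graph norm of
$x_\infty(0)$ is at most a constant times $\|\Lambda\|$. Along this solution
$\psi\in\cP(Y)$, so its error $\varphi(d/dt)\psi$ is zero. For any other
classical solution we therefore have
\[
e(t)=\pmat{\cC&0}T_e(t)\bigl(x_e(0)-x_\infty(0)\bigr).
\]
The operator $\pmat{\cC&0}$ is bounded in the graph norm of $A_e$. The graph
norm of $x_e(0)$ is at most a constant times $\|w_0\|_W+\|z_0\|+\|\Lambda\|$.
This gives \eqref{eq-err}. If $\cC$ is bounded, the same formula applies to mild
solutions, and we estimate it in the norm of $X_e$. This proves (c), and by
Step~3 also (b). Part (i) is proved.

\medskip
\textbf{Step 5. ``Choice of the orders''}\\
The sum of the singular values of index greater than $r$ is the trace norm
distance to the operators of rank at most $r$. Hence \eqref{eq-trace} gives, for
$n\ge2$,
\[
\eps\le2\sum_{j>r}\sigma_j+\frac{4\gamma}{b_*\sqrt n}+2c_n
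+(3\sqrt n+6mn)\,\delta .
\]
For $r\ge r_0$ the first term is at most
$2\sum_{j>r_0}\sigma_j<\vartheta b_*/4$. The next two terms do not depend on the
scheme and tend to zero as $n\to\infty$. For fixed $n$, Assumption {\sf A} gives
$\delta\to0$ as $N\to\infty$. This proves (ii).
\end{proof}

\subsection{Stabilizability, detectability and coprime factors}

\begin{lem}\label{lem-stab}
Under {\sf I1}--{\sf I3}, the system $(A+\alpha,B,C)$ is exponentially
stabilizable and exponentially detectable.
\end{lem}

\begin{proof}
Since $\wess(A)<-\alpha$, only a finite-dimensional spectral part has to be
stabilized. It is thus enough to verify the Hautus conditions for
$\re s\ge-\alpha$. For such $s$ we have $s\ne-\mu$.

Suppose that $Ax=sx$ and $Cx=0$. Then \eqref{eq-ext} gives $u_1=0$, $u=0$ and
$G_2\cC w=0$. Hence $\cB w=0$ and $\cC w=0$, and $x=0$ by {\sf I2}.

Next we solve $(s-A)x-B\kappa=(f_0,f_1,f_2,g)$. The first and last rows are
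\[
(s-\cA)w=f_0,\qquad (s-G_1)z_1-G_2\cC w=g .
\]
If $\varphi(s)\ne0$, then {\sf I2} gives $w$, and the second equation determines
$z_1$. If $\varphi(s)=0$, controllability gives $z_1$ and $y$ with
$(s-G_1)z_1-G_2y=g$, and {\sf I3} gives $w$ with $(s-\cA)w=f_0$ and $\cC w=y$.
In both cases we finish with $u=\cB w$, $u_1=(s+\mu)u-f_1$ and
$\kappa=(s+\mu)u_1-f_2$.
\end{proof}

By Lemma~\ref{lem-stab} and \cite[Theorem~6.2.7]{CurZwa95}, the equation
\[
(A+\alpha)^*\Pi+\Pi(A+\alpha)-\Pi BB^*\Pi+C^*C=0
\]
has a unique nonnegative solution. With $F=-B^*\Pi$, the operator $A_F=A+BF$
generates a semigroup $T_F(t)$ with growth bound less than $-\alpha$. We define
\begin{equation}\label{eq-theta}
\Theta(s)=\pmat{\Theta_Z(s)\\ \Theta_U(s)}
=\pmat{0\\I}+\pmat{C\\F}(s-A_F)^{-1}B .
\end{equation}

\begin{lem}\label{lem-theta}
Assume {\sf I1}--{\sf I3}. Then $\Theta\in H^\infty$ is isometric on the unit
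circle and has a left inverse in $H^\infty$. Near $s=\eta$ the block $\Theta_U$
is invertible and $\Theta_Z=Q\Theta_U$. Moreover, $\gamma<\infty$ and
$H(\Theta)$ is of trace class.
\end{lem}

\begin{proof}
The first assertion says that \eqref{eq-theta} is a normalized right coprime
factorization, which is \cite[Theorem~7.3.11]{CurZwa95} for $(A+\alpha,B,C)$.
Near $\eta\in\rho(A)$, the resolvent identity gives
$\Theta_U(s)^{-1}=I-F(s-A)^{-1}B$ and $\Theta_Z=Q\Theta_U$.

The condition $\gamma<\infty$ means that $d\Theta/d\zeta\in H^2$. Equivalently,
$(s+\mu)^{-1}d\Theta/d\zeta$ belongs to the Hardy space $H^2$ of the half-plane
$\re s>-\alpha$. Since $ds/d\zeta=-(s+\mu)^2/(\eta+\mu)$, this function is a
constant multiple of
\[
\pmat{C\\F}(s+\mu)(s-A_F)^{-2}B
=\pmat{C\\F}\bigl((s-A_F)^{-1}B+(s-A_F)^{-2}(A_F+\mu)B\bigr).
\]
Here we used that the range of $B$ lies in $D(A)=D(A_F)$. The last bracket is
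the Laplace transform of $T_F(t)(B+t(A_F+\mu)B)$, which remains square
integrable after multiplication by $e^{\alpha t}$. Hence $\gamma<\infty$.

The continuous-time Hankel operator of $\Theta(s-\alpha)$ is the product of the
observability and controllability maps of an exponentially stable system with
bounded finite rank input and output operators. Both maps are Hilbert--Schmidt,
so the product is of trace class \cite{CurSas01}.
\end{proof}

\subsection{Recovery of the coprime factors}
The coefficients $Q_j$ may grow exponentially, and so may the norm of $\bQ$. The
point of the next lemma is that this norm does not enter the estimates.

\begin{lem}\label{lem-factor}
Assume {\sf I1}--{\sf I3}, and put
$\tau_n=(\sum_{j\ge n}\|\Theta_j\|^2)^{1/2}$. For every $n\ge1$ and arbitrary
data $h_j^N$ there is an orthogonal matrix $O\in\R^{m\times m}$ such that
\begin{align}
\|(\hat\Theta O-\Theta)a\|_{H^2}
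&\le\Bigl(\frac{2\tau_n}{b_*}+3\delta\Bigr)\|a\|,\qquad a\in U,\label{eq-H2}\\
\|\hat\Theta O-\Theta\|_\infty
&\le\frac{4\gamma}{b_*\sqrt n}+3\sqrt n\,\delta .\label{eq-Hinf}
\end{align}
For $n\ge2$ the trace norm satisfies
\begin{equation}\label{eq-trace}
\|H(\hat\Theta O)-H(\Theta)\|_1\le c_n+3mn\delta,
\end{equation}
where $c_n$ depends only on $\Theta$ and $n$, and $c_n\to0$ as $n\to\infty$.
\end{lem}

\begin{proof}
Let $\pi_n$ be the orthogonal projection in $H^2$ onto the polynomials of degree
less than $n$. We identify such polynomials with their coefficient vectors. Let
$\cM=\{(\bQ v,v)\mid v\in U^n\}$ be the graph of $\bQ$, let $\cM_0$ be its
subspace given by $v_0=0$, and put $\cW=\cM\ominus\cM_0$. Define $\hat\cM$,
$\hat\cM_0$ and $\hat\cW$ in the same way from $\hat\bQ$. Both $\cW$ and
$\hat\cW$ have dimension $m$. The equation in Step C2 says that
\[
\bigl\langle(\hat\bQ\bM a,\bM a),(\hat\bQ v,v)\bigr\rangle
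=\langle a,v_0\rangle,\qquad a\in U,\ v\in U^n .
\]
Thus the columns of $(\hat\bQ\bM,\bM)$ lie in $\hat\cW$ and have Gram matrix
$\bM_0$. The columns of $\hat\Theta$ are therefore an orthonormal basis of
$\hat\cW$.

\medskip
\textbf{Step 1. ``Exact data''}\\
Since $\Theta_Z=Q\Theta_U$ and $\Theta_U$ is invertible as a power series, we
have $\cM=\pi_n\Theta H^2$. Let $\|a\|=1$ and $g=\Theta a$. Multiplication by
$\Theta$ is an isometry on $H^2$, so $\|g\|=1$ and $g\perp\Theta\zeta H^2$.

Let $V\in H^\infty$ be a left inverse of $\Theta$, and let $f\in\cM_0$. We
extend $f$ to the function $\tilde f=\Theta Vf$. Write $f=\pi_n\Theta h$ with
$h\in H^2$. The first $n$ coefficients of a product depend only on the first $n$
coefficients of its factors, and so
\[
\pi_n\tilde f=\pi_n\Theta V\Theta h=f .
\]
Also $\|\tilde f\|\le\|V\|_\infty\|f\|$. Since $f$ vanishes at $\zeta=0$, we
have $Vf\in\zeta H^2$ and $\tilde f\perp g$. Consequently
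\[
|\langle\pi_ng,f\rangle|=|\langle\pi_ng,\tilde f\rangle|
=|\langle(I-\pi_n)g,\tilde f\rangle|\le\tau_n\|V\|_\infty\|f\| .
\]
As $\pi_ng\in\cM$, taking the supremum over unit vectors $f\in\cM_0$ and the
infimum over $V$ gives $\dist(\pi_ng,\cW)\le\tau_n/b_*$. Hence
\[
\dist(g,\cW)^2\le\tau_n^2+\tau_n^2/b_*^2\le2\tau_n^2/b_*^2 .
\]

\medskip
\textbf{Step 2. ``Inexact data''}\\
Every unit vector of $\cM$ is within distance $\delta$ of $\hat\cM$, and
conversely. The orthogonal projections onto these two spaces therefore differ by
at most $\delta$ in norm. The same is true for $\cM_0$ and $\hat\cM_0$. By
subtraction, the projections onto $\cW$ and $\hat\cW$ differ by at most
$2\delta$. Thus
\[
\dist(\Theta a,\hat\cW)\le\theta:=\sqrt2\,\tau_n/b_*+2\delta,\qquad\|a\|=1 .
\]
Regard $\Theta$ and $\hat\Theta$ as isometries from $U$ into $H^2$. The real
matrix $S=\hat\Theta^*\Theta$ is a contraction, and $\|Sa\|^2\ge1-\theta^2$.
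Write $S=O|S|$ with $O$ orthogonal. Since $|S|\ge|S|^2$,
\[
\|\hat\Theta Oa-\Theta a\|^2=2-2\langle|S|a,a\rangle\le2-2\|Sa\|^2\le2\theta^2 .
\]
This proves \eqref{eq-H2}.

\medskip
\textbf{Step 3. ``The uniform norm''}\\
On polynomials of degree less than $n$, the uniform norm is at most $\sqrt n$
times the $H^2$ norm. We apply this to $\pi_n(\hat\Theta O-\Theta)a$ and obtain
\[
\|\hat\Theta O-\Theta\|_\infty
\le\sqrt n\Bigl(\frac{2\tau_n}{b_*}+3\delta\Bigr)+\sum_{j\ge n}\|\Theta_j\| .
\]
Here $\tau_n\le\gamma/n$, and the last sum is at most $\gamma\sqrt{2/n}$ by the
Cauchy--Schwarz inequality. Since $b_*\le1$, we get \eqref{eq-Hinf}.

\medskip
\textbf{Step 4. ``The trace norm''}\\
Let $D$ be a matrix polynomial of degree less than $n$ with $m$ columns, and
suppose that $\|Da\|_{H^2}\le c\|a\|$ for all $a$. Then $H(D)$ has rank at most
$mn$ and Hilbert--Schmidt norm at most $\sqrt{mn}\,c$. Hence
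$\|H(D)\|_1\le mnc$.

Let $k=\lfloor n/2\rfloor$, and consider the de la Vall\'ee Poussin mean
\[
\Theta^{[k]}=\sum_{j<2k}\min\{1,2-j/k\}\,\Theta_j\zeta^j .
\]
With $J_t=\operatorname{diag}(e^{ijt})_{j\ge0}$, the Hankel operator of
$\zeta\mapsto\Theta(e^{it}\zeta)$ is $e^{it}J_tH(\Theta)J_t$. This is a
continuous function of $t$ in the trace norm, because $H(\Theta)$ is of trace
class. By Fej\'er's theorem, the Hankel operators of the Fej\'er means of
$\Theta$ converge to $H(\Theta)$ in that norm. Since $\Theta^{[k]}$ is twice one
Fej\'er mean minus another, $\|H(\Theta^{[k]}-\Theta)\|_1\to0$.

We have $\|(\Theta^{[k]}-\Theta)a\|_{H^2}\le\tau_k\|a\|$. Taking
$D=\hat\Theta O-\Theta^{[k]}$ and using \eqref{eq-H2}, we obtain
\eqref{eq-trace} with
\[
c_n=mn\bigl(2\tau_n/b_*+\tau_k\bigr)+\|H(\Theta^{[k]}-\Theta)\|_1 .
\]
Finally $k^2\tau_k^2\le\sum_{j\ge k}j^2\|\Theta_j\|^2\to0$, so $c_n\to0$.
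\end{proof}

\section{Boundary control of partial differential equations}\label{sec-pde}

\subsection{Parabolic equations}
Suppose, as in \cite{PhanPau19}, that $\cC$ is bounded and that $-A_0$ is
defined by a bounded form $\mathfrak a$ on a Hilbert space $V_0$, densely and
continuously embedded in $X_0$, with
$\re\mathfrak a(v,v)+\lambda_0\|v\|^2\ge c\|v\|_{V_0}^2$ for some $c>0$. Suppose
also that the Galerkin spaces $V_0^N$ approximate every element of $V_0$ in the
norm of $V_0$. Let $A_0^N$ be the Galerkin operators and $P^N$ the orthogonal
projections onto $V_0^N$, and take $\eta\ge\lambda_0$. By C\'ea's lemma,
$R^N=(\eta-A_0^N)^{-1}P^N$ converges strongly to $R=(\eta-A_0)^{-1}$. Since
$h_j=\cC R^j(E+R(\cA E-\eta E))$, the matrices
\begin{equation}\label{eq-gal}
h_j^N=\cC(R^N)^j\bigl(P^NE+R^N(\cA E-\eta E)\bigr)
\end{equation}
satisfy {\sf A}.

Step 1 of the proof of Theorem~\ref{the-main} uses only closed-loop stability
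and tracking without disturbances. Hence {\sf I1}--{\sf I3} hold whenever the
controller of \cite[Theorem~3.1]{PhanPau19} achieves regulation with rate
$\alpha$. Theorem~\ref{the-main} therefore covers all those cases, with the same
Galerkin spaces.

If $\cC$ is unbounded, we can proceed as in \cite{NatPau27} and use the matrix
$\cC E$ and the bounded operator $\cC R$ as data. We then replace only the
remaining factors $R$ in $h_j$ by $R^N$, and {\sf A} holds again.

\subsection{A string with a boundary force measurement}
Let $k>0$ and $c\in L^\infty(0,1)$, and consider
\begin{gather*}
w_{tt}=w_{\xi\xi}+c(\xi)w,\qquad w(0,t)=0,\\
w_\xi(1,t)+kw_t(1,t)=u(t),\qquad y(t)=w_\xi(0,t),
\end{gather*}
on $X_0=\{w\in H^1(0,1)\mid w(0)=0\}\times L^2(0,1)$. The semigroup is not
analytic, the observation is unbounded, and the plant is unstable if $c$ is a
large positive constant.

For $c=0$, the method of characteristics shows that the semigroup at time $2$ is
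$\frac{k-1}{k+1}I$. The term $cw$ is a compact perturbation. Hence {\sf I1} is
equivalent to
\begin{equation}\label{eq-string}
\alpha<\tfrac12\log\frac{1+k}{|1-k|},
\end{equation}
where the right-hand side is $\infty$ for $k=1$. The equations
$(s-\cA)(w,v)=(f,g)$ and $w'(0)=y$ reduce to $v=sw-f$ and an initial value
problem for $w''+(c-s^2)w=-g-sf$. They have a unique solution for every $s$, so
{\sf I2} and {\sf I3} hold for all frequencies.

Take $\eta^2>\|c\|_\infty$. The static problems have the form
\[
-w''+(\eta^2-c)w=g+\eta f,\qquad w(0)=0,\qquad w'(1)+k\eta w(1)=u+kf(1).
\]
They are coercive, so piecewise linear finite elements converge in $H^1(0,1)$.
We compute the output from the identity
\[
w'(0)=w(1)-\int_0^1(1-\xi)\bigl((\eta^2-c)w-g-\eta f\bigr)\,d\xi ,
\]
whose right-hand side is continuous in $(w,f,g)\in H^1\times H^1\times L^2$.
Then {\sf A} follows by induction on $j$. Thus standard linear elements achieve
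every rate in \eqref{eq-string}, and no admissible controller achieves any
other.

\subsection{A transport equation with undetectable Galerkin matrices}
On $\Omega=(0,1)^2$ consider
\[
w_t=-w_{\xi_1}+3w,\qquad w(0,\xi_2,t)=u(t),\qquad
y(t)=\int_\Omega w(\xi,t)\,d\xi ,
\]
with $X_0=L^2(\Omega)$. The semigroup is nilpotent, and
$P(s)=(e^{3-s}-1)/(3-s)$ has no zeros on the imaginary axis. Hence
{\sf I1}--{\sf I3} hold for all rates and all frequencies.

Let $S_N$ be the space of continuous piecewise linear functions on $N$ equal
subintervals of $(0,1)$, and let $S_N^0$ be its subspace of functions vanishing
at $0$. The bilinear elements $V_0^N=S_N^0\otimes S_N$ lie in $D(A_0)$ and give
$A_0^N=(3-D_N)\otimes I$, where $D_N$ is the compression of $d/d\xi$ to $S_N^0$.

Integration over the last subinterval gives $|v(1)|^2\le4N\|v\|^2$ on $S_N^0$.
Since $\re\langle D_Nv,v\rangle=|v(1)|^2/2$, the symmetric part of $D_N$ has
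rank one and trace at most $2N$. As $\dim S_N^0=N$, the operator $3-D_N$ has an
eigenvalue with real part at least $1$. The tensor product of a corresponding
eigenvector with a nonzero function of mean zero in $S_N$ is an unobservable
eigenvector of $A_0^N$. Thus the Galerkin model is \emph{undetectable for every
$N$}, and the stabilizing observer gain required in \cite{PhanPau19} does not
exist.

Nevertheless, the same matrices satisfy {\sf A}. For $\eta=4$, dissipativity of
$A_0-3$ gives $\|R^N\|\le1$. Every $w\in D(A_0)$ is the limit in the graph norm
of elements $v^N\in V_0^N$, and $R^N(\eta-A_0)v^N=v^N$. Hence $R^N\to R$
strongly, the matrices \eqref{eq-gal} converge, and Theorem~\ref{the-main}
applies.

\section{Refinement alone is not enough}\label{sec-two}

In Theorem~\ref{the-main}(ii) we fix $n$ before letting $N$ grow. If a bound for
$\delta$ is known which tends to zero for each fixed $n$, we can instead choose
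$n=n(N)\to\infty$ so slowly that $n\delta\to0$. By Step~5 of the proof, the
design then succeeds for $r\ge r_0$ and all large $N$. Under {\sf A} alone this
is impossible, for our design and for any other. We write
$h^N=(h_j^N)_{j\ge0}$.

\begin{theorem}\label{the-two}
Let $m=p=1$, $\varphi(s)=s$, $\alpha=0$ and $\eta=1$. For each $N$, let
$\Gamma_N$ be any map that assigns a real controller \eqref{eq-gencon} to the
data $(h^1,\dots,h^N)$. Then there are an exponentially stable boundary control
system with bounded $\cC$ satisfying {\sf I1}--{\sf I3}, and data satisfying
{\sf A}, such that $\Gamma_N(h^1,\dots,h^N)$ fails to solve the Robust Output
Regulation Problem for infinitely many $N$.
\end{theorem}

\begin{proof}
Let $P$ be the transfer function of
\[
w_t=w_{\xi\xi},\qquad w(0,t)=0,\quad w(1,t)=u(t),\qquad
y(t)=\int_0^1w(\xi,t)\,d\xi .
\]
For $k\ge1$, add the state equation $\dot v=(y-v)/k$ and use $y-2v$ as the
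output. The new transfer function is $P_k(s)=P(s)(ks-1)/(ks+1)$. All these
plants are exponentially stable, with $P(0)=1/2$ and $P_k(0)=-1/2$, so they
satisfy {\sf I1}--{\sf I3}. Moreover, $P_k\to P$ uniformly near $s=1$.

No controller solves the problem for both $P$ and $P_k$. This is the classical
sign obstruction for integral control \cite{Mor85}, and we recall the argument.
Suppose that a controller solves the problem for $\tilde P\in\{P,P_k\}$. The
function $\chi(s)=\det(s-\cG_1-\tilde P(s)\cG_2K)$ is real and continuous on
$[0,\infty)$. It is positive for large $s$, since $\tilde P$ is bounded on
$[0,\infty)$. A zero of $\chi$ would be an eigenvalue of $A_e$, so $\chi(0)>0$.
The steady state for $\yref=1$ satisfies $\cG_1z=0$ and $\tilde P(0)Kz=1$, so
$\det\cG_1=0$. As $\cG_2K$ has rank at most one, it follows that
$\chi(0)=c\tilde P(0)$, with $c$ depending only on the controller. The
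controller thus determines the sign of $\tilde P(0)$.

Suppose that the theorem fails for some sequence $(\Gamma_N)$. We construct data
inductively, starting from $N_0=0$. Given $h^1,\dots,h^{N_{k-1}}$, continue this
list forever by the exact data of $P_k$. The resulting sequence satisfies
{\sf A} for $P_k$. Hence there is $N_k>N_{k-1}$ for which $\Gamma_{N_k}$ returns
a controller that solves the problem for $P_k$. Keep the first $N_k$ terms and
go on to $k+1$. The data obtained in this way satisfy {\sf A} for $P$. However,
the controller with index $N_k$ fails for $P$, for every $k$. This is a
contradiction.
\end{proof}

\section{Final remarks}

Theorem~\ref{the-main} shows that a scheme which converges for the static
problems contains enough information for robust regulation, even if its own
dynamics are misleading. This requires the factorization in Step C2. The
transport example shows that applying Riccati equations directly to the
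discretized plant, as in \cite{PhanPau19}, does not work in the same generality.

The results have some limitations. The necessity of {\sf I1}--{\sf I3} concerns
admissible controllers only. Condition \eqref{eq-cond} is sufficient, and we do
not claim that it is sharp or that $r_0$ is the least possible order. Checking
it requires bounds for $b_*$, $\gamma$ and $\delta$. Finally, the passage from
$h_j^N$ to $\hat\bQ$ can amplify errors by a factor exponential in $n$, and we
have not studied the behaviour of the algorithm in floating point arithmetic.

\end{document}
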